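\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\X}{\mathbf{X}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\osc}{osc}

\title{A short proof of optimal hyper-$V$ uniform ergodicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Brown and Khare that a uniform drift
condition and a local minorization imply hyper-$V$ uniform ergodicity at an
explicit, minimax optimal rate. The hypotheses and constants are unchanged.
Each hypothesis supplies a minorant of the transition kernel, and the product
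of the two minorants does not depend on the initial state. Expanding a power of
the kernel around this product, once at each end, gives the recurrence for the
optimal bound directly. The argument also explains why the bound is symmetric
in its two parameters.
\end{abstract}

\section{Introduction}

A uniformly ergodic Markov chain approaches its invariant measure at a speed
that can be bounded without knowing where the chain starts. The usual
definition concerns bounded test functions, whereas many quantities estimated
by Markov chain Monte Carlo are expectations of unbounded ones. Brown and
Khare~\cite{BK} call a chain \emph{hyper-$V$ uniformly ergodic} when the same
kind of guarantee holds for all functions dominated by a weight $V$. They
deduce this property from a \emph{uniform drift condition} $PV\le K$ and a
\emph{local minorization condition} with constant $\alpha$ on a sublevel set
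$\{V\le rK\}$.

Their result has two forms. With $\gamma=1-1/r$, the basic form
\cite[Theorem~2.1]{BK} gains a factor $1-\alpha\gamma$ every two steps, and
follows from Doeblin's classical argument applied to $P^2$. The optimal form
\cite[Theorem~3.1]{BK} implies the basic one and gives the best possible total
variation bound at every time. Its proof, the only one we know of, is
considerably longer. It follows a local and a global contraction coefficient
through three residual decompositions and then analyzes the resulting matrix
recursion.

In this note, we prove the optimal form with about as much work as the basic
one. The two conditions give kernels $A\le P$ and $B\le P$, of masses $\gamma$
and $\alpha$, such that $AB(x,\cdot)$ does not depend on $x$. The optimal
recurrence is then read off from the identities
\[
P^2-AB \;=\; (P-A)P+A(P-B) \;=\; P(P-B)+(P-A)B .
\]
We use the first on the first two steps of the chain and the second on the
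last two. Beyond this, the proof needs only the inequalities of Markov and
Jensen.

Section~\ref{sec:main} proves both forms of the theorem and compares the
argument with earlier ones. For completeness, Section~\ref{sec:optimal}
recovers the minimax statement and the Wasserstein bound of~\cite{BK}.
Section~\ref{sec:summary} concludes.

\section{Main result on hyper-$V$ uniform ergodicity}\label{sec:main}

Throughout, $\X$ is a measurable space, all functions on it are measurable, and
$P$ is a Markov kernel on $\X$. As in~\cite{BK}, $P$ is assumed to have an
invariant probability measure $\Pi$. We write $\mu f=\int f\,d\mu$ and
$Qf(x)=\int f(y)\,Q(x,dy)$, and for $W:\X\to[0,\infty)$ we set
\[
\norm{\mu-\Pi}_{\TV}=\sup_{0\le f\le 1}|\mu f-\Pi f|,
\qquad
\norm{\mu-\Pi}_{W}=\sup_{|f|\le W}|\mu f-\Pi f| .
\]

A nonnegative kernel $Q$ has \emph{mass} $m\in[0,\infty)$ if $Q(x,\X)=m$ for
every $x$. Such a kernel maps constants to constants. Its Dobrushin coefficient
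is its operator norm on bounded functions modulo constants,
\[
\delta(Q)=\sup\{\osc(Qf):\osc(f)\le 1\},
\qquad \osc(f)=\sup f-\inf f .
\]
Like every operator norm, $\delta$ is subadditive and submultiplicative. Also
$\delta(Q)\le m$, because $m\inf f\le Qf\le m\sup f$.

\begin{theorem}[{Optimal bounds, \cite[Theorem~3.1]{BK}}]\label{thm:main}
Let $V:\X\to[0,\infty)$, $K\in(0,\infty)$, $r>1$ and $\alpha\in(0,1]$, and let
$\nu$ be a probability measure on $\X$. Suppose that
\begin{align}
PV(x)&\le K &&\text{for all } x\in\X, \label{eq:drift}\\
P(x,\cdot)&\ge\alpha\,\nu(\cdot) &&\text{whenever } V(x)\le rK.
\label{eq:minor}
\end{align}
Put $\gamma=1-1/r$, $a=\min(\alpha,\gamma)$, $b=\max(\alpha,\gamma)$ and, with
the convention $0^0=1$,
\[
\lambda_\pm=\frac{1-a\pm\sqrt{(1-a)^2+4a(1-b)}}{2},
\qquad
\rho_t=\frac{(1-\lambda_-)\lambda_+^t-(1-\lambda_+)\lambda_-^t}
{\lambda_+-\lambda_-}.
\]
Then for every nondecreasing concave $c:[0,\infty)\to[0,\infty)$, every
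$x\in\X$ and every integer $t\ge0$,
\[
\norm{P^t(x,\cdot)-\Pi}_{\TV}\le\rho_t,
\qquad
\norm{P^{t+1}(x,\cdot)-\Pi}_{c(V)}\le 2c(K)\,\rho_t .
\]
Moreover, $\rho_t^{1/t}\to\lambda_+$ as $t\to\infty$.
\end{theorem}

\begin{proof}
Let $C=\{V\le rK\}$. Markov's inequality and \eqref{eq:drift} give
$P(x,C)\ge\gamma$ for all $x$. By this and \eqref{eq:minor}, the kernels
\[
A(x,\cdot)=\gamma\,\frac{P(x,\cdot\cap C)}{P(x,C)},
\qquad
B(x,\cdot)=
\begin{cases}
\alpha\,\nu(\cdot), & x\in C,\\
\alpha\,P(x,\cdot), & x\notin C,
\end{cases}
\]
are both dominated by $P$. Thus $A$, $B$, $P-A$, $P-B$ are nonnegative kernels
of masses $\gamma$, $\alpha$, $1-\gamma$, $1-\alpha$. Since $A(x,\cdot)$ is
carried by $C$, we have $AB(x,\cdot)=\alpha\gamma\,\nu$ for every $x$. Now
write
\begin{equation}\label{eq:expand}
\begin{aligned}
P^{t+2}&=ABP^t+(P-A)P^{t+1}+A(P-B)P^t,\\
P^{t+2}&=P^tAB+P^{t+1}(P-B)+P^t(P-A)B .
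\end{aligned}
\end{equation}
The terms $ABP^t$ and $P^tAB$ send every bounded function to a constant, so
$\delta$ vanishes on them. Hence $d_t=\delta(P^t)$ satisfies
\begin{equation}\label{eq:two}
\begin{aligned}
d_{t+2}&\le(1-\gamma)\,d_{t+1}+\gamma(1-\alpha)\,d_t,\\
d_{t+2}&\le(1-\alpha)\,d_{t+1}+\alpha(1-\gamma)\,d_t .
\end{aligned}
\end{equation}
One of these lines reads $d_{t+2}\le(1-a)d_{t+1}+a(1-b)d_t$. Since
$\lambda_\pm$ are the roots of $\lambda^2=(1-a)\lambda+a(1-b)$, the definition
of $\rho_t$ gives
\begin{equation}\label{eq:rho}
\rho_0=\rho_1=1,\qquad \rho_{t+2}=(1-a)\rho_{t+1}+a(1-b)\rho_t .
\end{equation}
The coefficients are nonnegative and $d_0,d_1\le1$, so $d_t\le\rho_t$ by
induction.

For bounded $f$, the number $\Pi f=\Pi P^tf$ is an average of the values of
$P^tf$. Therefore
\[
|P^tf(x)-\Pi f|\le\osc(P^tf)\le\rho_t\osc(f).
\]
Taking $0\le f\le1$ gives the first bound. If $|\psi|\le c(V)$, Jensen's
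inequality gives $P|\psi|\le c(PV)\le c(K)$, and so $\Pi|\psi|\le c(K)$ by
invariance. Taking $f=P\psi$, for which $\osc(f)\le2c(K)$ and $\Pi f=\Pi\psi$,
gives the second bound. Finally, $a<1$ implies $-\lambda_+<\lambda_-\le0$, so
$\rho_t/\lambda_+^t$ has a finite positive limit and
$\rho_t^{1/t}\to\lambda_+$.
\end{proof}

The basic form of the theorem is a direct consequence.

\begin{corollary}[{Two-step bounds, \cite[Theorem~2.1]{BK}}]\label{cor:basic}
In the setting of Theorem~\ref{thm:main},
\[
\norm{P^{2t}(x,\cdot)-\Pi}_{\TV}\le(1-\alpha\gamma)^t,
\qquad
\norm{P^{2t+1}(x,\cdot)-\Pi}_{c(V)}\le 2c(K)(1-\alpha\gamma)^t .
\]
\end{corollary}

\begin{proof}
We have $\rho_0=\rho_1\ge\rho_2$, so $\rho_t$ is nonincreasing by
\eqref{eq:rho} and induction. Then \eqref{eq:rho} gives
$\rho_{t+2}\le(1-ab)\rho_t=(1-\alpha\gamma)\rho_t$. Apply
Theorem~\ref{thm:main} at time $2t$.
\end{proof}

We compare this argument first with that of Brown and Khare. Alongside $d_t$,
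they track the largest distance between $P^t(x,\cdot)$ and $P^t(y,\cdot)$ for
$x,y\in C$. To obtain a closed system for the two sequences, they form the
residual $(P(x,\cdot)-\alpha\nu)/(1-\alpha)$, use the drift condition again to
bound the mass it gives to $C$, and split the residual itself. This leads to a
$2\times2$ matrix with entries involving $(\gamma-\alpha)_+$. They reach
\eqref{eq:rho} by computing its characteristic polynomial in two regimes and
applying the Cayley--Hamilton theorem. The identities \eqref{eq:expand} replace
all of these steps, and they cover $\alpha=1$ without a separate reduction.

The saving comes from the second line of \eqref{eq:two}. The first line is
already implicit in the estimates of~\cite{BK}, but it is not sharp when
$\alpha<\gamma$, which is the regime that calls for their analysis of the
residual. Expanding at the other end of $P^{t+2}$ exchanges the roles of
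$\alpha$ and $\gamma$, so this regime costs only one more line. The exchange
also accounts for the symmetry of $\rho_t$ in $\alpha$ and $\gamma$.

The individual ingredients are not new. The conditioned kernel $A$ and the
passage to unbounded functions by Jensen's inequality are taken
from~\cite{BK}. The kernel $B$ comes from the splitting of Athreya and
Ney~\cite{AN} and Nummelin~\cite{Nu}, in the version where a coin is tossed at
every step and ignored outside $C$; see \cite[Chapter~11]{DMPS}. The
coefficient $\delta$ is Dobrushin's~\cite{Do}, and its description as an
operator norm is standard; see~\cite{GQ}. What we add is the use of $A$ and $B$
together in the two expansions \eqref{eq:expand}.

A second comparison is with the short proofs of Harris' theorem by Hairer and
Mattingly~\cite{HM} and by Ca\~nizo and Mischler~\cite{CM}, which allow a
general geometric drift. Under \eqref{eq:drift}, the pair of inequalities in
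the alternative proof of \cite[Theorem~3.2]{CM} reduces to a second-order
inequality of the same shape as the second line of \eqref{eq:two}, with weaker
constants. The results of both papers require $r>2$ in this setting, so they do
not contain Theorem~\ref{thm:main}.

\section{Optimality and Wasserstein convergence}\label{sec:optimal}

The two statements in this section accompany the theorem in~\cite{BK}. They
were not used above, and their proofs follow that paper. The extremal chain
below is theirs, with two redundant states removed.

Fix $K$, $r$ and $\alpha$. Let $\mathcal F$ be the class of Markov kernels, on
arbitrary state spaces, that have an invariant probability measure and satisfy
\eqref{eq:drift} and \eqref{eq:minor} for some $V$ and $\nu$. For
$P\in\mathcal F$, put $e_t(P)=\sup_x\norm{P^t(x,\cdot)-\Pi}_{\TV}$.

\begin{proposition}[{Minimax optimality, \cite[Proposition~3.2]{BK}}]
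\label{prop:minimax}
We have
\[
\sup_{P\in\mathcal F}e_t(P)=\rho_t\quad\text{for every } t\ge0,
\qquad
\sup_{P\in\mathcal F}\,\lim_{t\to\infty}e_t(P)^{1/t}=\lambda_+ .
\]
\end{proposition}

\begin{proof}
The limit exists because $d_t/2\le e_t(P)\le d_t$ and $d_t$ is
submultiplicative. Theorem~\ref{thm:main} gives both upper bounds. For the
lower bounds, take $g\in(\gamma,1)$, let $h=\max(\alpha,g)$, and on
$\{0,1,2\}$ define
\[
P=\begin{pmatrix}
1&0&0\\
\alpha&h-\alpha&1-h\\
0&g&1-g
\end{pmatrix},
\qquad V(0)=V(1)=0,\quad V(2)=\frac{K}{1-g}>rK .
\]
Then $P\in\mathcal F$, with $\nu$ and $\Pi$ both equal to the point mass at
$0$. Let
\[
u_t=\norm{P^t(2,\cdot)-\Pi}_{\TV}=P^t(2,\{1,2\}),
\]
so that $u_0=u_1=1$. Since $0$ is absorbing, $u_t$ is a row sum of the $t$-th
power of the lower right $2\times2$ block of $P$. This block has trace
$1-\min(\alpha,g)$ and determinant $-\min(\alpha,g)(1-h)$. By the
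Cayley--Hamilton theorem, $u_t$ satisfies \eqref{eq:rho} with $g$ in place of
$\gamma$. Thus $u_t$ and $\lim_t u_t^{1/t}$ are the values of $\rho_t$ and
$\lambda_+$ at the parameters $(g,\alpha)$. Both are continuous in $g$, and we
let $g\downarrow\gamma$.
\end{proof}

Suppose next that $(\X,D)$ is a complete separable metric space with its Borel
sigma-algebra. For probability measures $\mu,\mu'$ with finite first moments,
Kantorovich--Rubinstein duality \cite[Remark~6.5]{Vi} states that the
Wasserstein distance $W_D(\mu,\mu')$ of order one is the supremum of
$|\mu\psi-\mu'\psi|$ over $1$-Lipschitz functions $\psi$.

\begin{corollary}[{Wasserstein bound, \cite[Corollary~3.3]{BK}}]
In the setting of Theorem~\ref{thm:main}, suppose that $D(\cdot,x_0)\le c(V)$
for some $x_0\in\X$. Then $W_D(P^{t+1}(x,\cdot),\Pi)\le2c(K)\rho_t$ for all
$x\in\X$ and $t\ge0$.
\end{corollary}

\begin{proof}
Both measures have first moment at most $c(K)$ about $x_0$. Every
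$1$-Lipschitz $\psi$ satisfies $|\psi-\psi(x_0)|\le c(V)$, so the weighted
bound of Theorem~\ref{thm:main} applies to $\psi-\psi(x_0)$.
\end{proof}

\section{Summary and further questions}\label{sec:summary}

The optimal rate of Brown and Khare follows from one property of the transition
kernel: it has two minorants of constant mass whose product forgets the initial
state. The drift and minorization conditions produce these minorants, and the
drift condition is used once more to handle unbounded functions.

Brown and Khare suggest replacing the minorization by a local Wasserstein
contraction. The identities \eqref{eq:expand} are purely algebraic and can be
estimated in any operator norm, so they may be of use there. One would need
splittings whose parts act boundedly on Lipschitz functions, and we have not
pursued this.

\section*{Statement of AI use}

The argument and text of this note were produced by an AI system, Claude.

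\end{document}
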